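\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\exptime}{\textup{EXPTIME}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The Complexity of Reverse Engineering Conjunctive Queries\\ of Bounded Treewidth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query by example (QBE) and definability ask whether some query in a given class accounts for a set of examples over a database. Barcel\'o and Romero showed that both problems are \exptime-complete for conjunctive queries (CQs) of treewidth at most $k$, for every fixed $k\geq 1$ and already for unary examples. They showed the same for the associated tests based on the existential pebble game. We give a short proof of these results. All the lower bounds come from one reduction, which does not depend on $k$ and uses a fixed schema of unary and binary relations. Its only gadget is a database with three elements. In the instances it produces, either a tree-shaped CQ defines the positive examples or no CQ at all separates them from the negative ones. We also include the upper bounds, so that the only complexity result we import is that \exptime\ equals alternating polynomial space.
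\end{abstract}

\section{Introduction}

In a \emph{reverse engineering} problem one is given examples and looks for a query that accounts for them. The input of \emph{query by example} (QBE) consists of a database $\D$ and relations $S^+$ and $S^-$, and the query has to return every tuple of $S^+$ and no tuple of $S^-$. In \emph{definability} it has to return exactly $S^+$. For conjunctive queries (CQs), these problems amount to homomorphism tests from an exponentially large direct product, and they are coNEXPTIME-complete \cite{Willard10,CD15}.

Barcel\'o and Romero \cite{BR17} replaced the homomorphism tests by existential pebble games, and related the resulting \emph{pebble tests} to CQs of bounded treewidth. Their main complexity theorem says that the tests are \exptime-complete for any fixed number of at least two pebbles, and that so are QBE and definability for CQs of treewidth at most $k$, for any fixed $k\geq1$.

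The difficult part is the lower bound. The argument outlined in \cite{BR17} starts from the constructions that make pebble games hard for polynomial time \cite{Grohe99,KP03}. It strengthens them so that the target depends only on the number of pebbles, applies them to an exponentially large circuit that simulates an alternating machine, and encodes the outcome as a direct product.

A more direct use of products is known for neighbouring problems. Harel, Kupferman and Vardi \cite{HKV02} proved that simulation between concurrent transition systems is \exptime-hard. They use one component per tape cell of an alternating machine, and a target that evaluates the computation through the truth tables of conjunction and disjunction. Funk et al.\ \cite{FJLPW19} adapted this reduction to QBE for directed tree queries. The work closest to ours is that of ten Cate, Dalmau, Funk and Lutz \cite[Theorem 3.24]{CDFL23}, whose adaptation concerns weakly most-general fitting queries and treats tree CQs and arbitrary CQs at once. We owe the plan of our reduction to these papers. Our aim is to carry it out with less machinery and to obtain from it the whole theorem of \cite{BR17}.

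\medskip\noindent
\textbf{Our contributions:} We prove the theorem of Barcel\'o and Romero, with lower bounds that hold for unary examples over a fixed schema of unary and binary relations. Three things make the proof short.
\begin{enumerate}
\item \emph{The reduction ignores $k$.} An accepting computation yields a tree-shaped query, and the lack of one yields a genuine homomorphism. Every treewidth bound and every pebble test lies between these two cases, so neither circuits nor pebble game gadgets are needed.
\item \emph{The target has three elements.} We express existential and universal steps by a single rule. The target is then a complete database from which three kinds of atoms have been deleted, and it needs no truth tables. It is a binary form of Horn satisfiability, the standard P-complete constraint problem whose unsatisfiable instances have tree-shaped obstructions \cite{FV98}.
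\item \emph{The factors are projections of the configuration graph.} Every factor sees the state and the head position, so there are no rules for passing the head from one cell to the next. One short lemma gives what we need about steps in the product.
\end{enumerate}
The upper bounds use standard arguments \cite{KV95,DKV02,AKV04,BR17}. We give them in full, partly because the safety condition of \cite{BR17} needs a small adjustment for relations of arity greater than $k+2$.

\medskip\noindent
\textbf{Organization:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:char} relates the pebble tests to treewidth. Section~\ref{sec:comp} states and proves the complexity results, and Section~\ref{sec:future} discusses future work.

\section{Preliminaries}\label{sec:prelim}

\noindent
\textbf{Databases, homomorphisms, and direct products.}
A \emph{database} is a finite set of relational atoms, and its \emph{elements} are the constants that occur in them. A \emph{homomorphism} maps elements to elements so that atoms go to atoms. The notation $(\A,\bar a)\to(\B,\bar b)$ means that some homomorphism from $\A$ to $\B$ sends $\bar a$ to $\bar b$.

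The \emph{direct product} $\PP=\prod_{1\leq i\leq m}\D_i$ consists of the atoms over $m$-tuples whose $i$th projection belongs to $\D_i$ for all $i$. Given $n$-tuples $\bar a_i$ over $\D_i$, we put $\prod_i(\D_i,\bar a_i)=(\PP,\bar c)$, where $\bar c$ is the $n$-tuple whose $i$th projection is $\bar a_i$. This pair is \emph{safe} if every entry of $\bar c$ occurs in $\PP$. The empty product has one element and all atoms over it.

\medskip\noindent
\textbf{Conjunctive queries.}
A \emph{CQ} $q(\bar x)$ is an existentially quantified conjunction of relational atoms without constants. The tuple $\bar x$ of free variables may have repetitions, and each free variable must occur in an atom. We have $\bar a\in q(\D)$ if some homomorphism from the atoms of $q$ to $\D$ sends $\bar x$ to $\bar a$. By pairing and projecting homomorphisms, for $(\PP,\bar c)=\prod_i(\D_i,\bar a_i)$ we get
\begin{equation}\label{eq:prod}
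\bar c\in q(\PP)\quad\Longleftrightarrow\quad \bar a_i\in q(\D_i)\text{ for all }i.
\end{equation}

\medskip\noindent
\textbf{CQs of bounded treewidth.}
A \emph{tree decomposition} of a CQ assigns to each node $t$ of a tree a \emph{bag} $\lambda(t)$ of quantified variables. The nodes whose bags contain a given quantified variable must form a nonempty subtree, and two quantified variables that share an atom must share a bag. As pairwise intersecting subtrees have a common node, the quantified variables of any one atom then lie in a single bag. The class $\TW(k)$ consists of the CQs that have a decomposition with bags of size at most $k+1$. As in \cite{BR17}, free variables are not counted. The class of all CQs is $\CQ$.

\medskip\noindent
\textbf{The QBE and definability problems.}
Let $\C$ be a class of CQs, and let $S^+$ and $S^-$ be $n$-ary relations over $\D$, with $n\geq1$. A query $q\in\C$ is a \emph{$\C$-explanation} if $S^+\subseteq q(\D)$ and $S^-\cap q(\D)=\emptyset$. It is a \emph{$\C$-definition} if $q(\D)=S^+$. The problems \textsc{$\C$-query-by-example} and \textsc{$\C$-definability} ask whether such queries exist. Note that a definition is an explanation for the case in which $S^-$ consists of all $n$-tuples over $\D$ outside $S^+$.

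\medskip\noindent
\textbf{The existential pebble game.}
In the $\ell$-pebble game on $(\A,\bar a)$ and $(\B,\bar b)$, the spoiler puts $\ell$ pebbles on elements of $\A$ and then moves them one at a time. The duplicator answers each time with matching pebbles on $\B$. The correspondence given by the pebbles, together with $\bar a\mapsto\bar b$, has to be a \emph{partial homomorphism}, that is, a function that preserves all atoms of $\A$ over its domain. We write $(\A,\bar a)\to_\ell(\B,\bar b)$ if the duplicator can maintain this forever, and we omit empty tuples. He can always win by following a homomorphism if there is one, so $\to$ implies $\to_\ell$.

\section{A characterization of the pebble tests}\label{sec:char}

For $\ell\geq2$, the tests of \cite{BR17} are the following.
\begin{itemize}
\item \underline{$\ell$-pebble QBE test:} Given $(\D,S^+,S^-)$, form $(\PP,\bar c)=\prod_{\bar a\in S^+}(\D,\bar a)$. Accept exactly when this pair is safe and no $\bar b\in S^-$ satisfies $(\PP,\bar c)\to_\ell(\D,\bar b)$.
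\item \underline{$\ell$-pebble definability test:} Given $(\D,S^+)$, run the QBE test with the complement of $S^+$ as $S^-$.
\end{itemize}

Call $(\A,\bar a)$ \emph{$k$-safe} if each entry of $\bar a$ occurs in an atom of $\A$ that has at most $k+1$ distinct elements outside $\bar a$. Apart from the attention paid to safety, the next proposition and its proof are standard \cite{KV95,DKV02,AKV04}.

\begin{proposition}\label{prop:game}
Fix $k\geq1$. Let $\A$ and $\B$ be databases and $\bar a$ an $n$-tuple over $\A$, and let $\bar b$ range over the $n$-tuples over $\B$.
\begin{enumerate}
\item Whether $(\A,\bar a)\to_{k+1}(\B,\bar b)$ can be decided in polynomial time.
\item If $(\A,\bar a)\to_{k+1}(\B,\bar b)$, $q\in\TW(k)$ and $\bar a\in q(\A)$, then $\bar b\in q(\B)$.
\item If $n\geq 1$ and $(\A,\bar a)$ is $k$-safe, there is $q\in\TW(k)$ such that $\bar a\in q(\A)$ and every $\bar b\in q(\B)$ satisfies $(\A,\bar a)\to_{k+1}(\B,\bar b)$.
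\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{window} is a set made of the entries of $\bar a$ and at most $k+1$ further elements of $\A$. Let $H_0$ be the set of partial homomorphisms that send $\bar a$ to $\bar b$ and whose domain is a window. Let $H_{r+1}$ consist of those $p\in H_0$ such that, for every window $X$, some $p'\in H_r$ with domain $X$ agrees with $p$ wherever both are defined. These sets decrease to a limit $H$.

The duplicator wins if and only if $H\neq\emptyset$. Indeed, if $H\neq\emptyset$ he can always answer within $H$. Conversely, consider the maps that arise under a winning strategy, and all their restrictions to windows. By induction on $r$ they all lie in $H_r$, because the spoiler can pass from any window to any other while keeping a pebble on each common element outside $\bar a$.

(1) There are polynomially many windows and members of $H_0$, so $H$ is computable in polynomial time.

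(2) Let $g$ be a homomorphism witnessing $\bar a\in q(\A)$, and take a decomposition of $q$ with bags of size at most $k+1$. Going down from a root, choose for each node $t$ some $p_t\in H$ whose domain consists of $g(\lambda(t))$ and $\bar a$, in agreement with the choice at its parent. The maps $p_t\circ g$, restricted to $\lambda(t)$ and the free variables, fit together by the subtree condition. Each atom is covered by one of them, so their union witnesses $\bar b\in q(\B)$.

(3) Choose $r\geq1$ such that $H_r=H$ for every $\bar b$. Take a tree of height $r$ labelled by windows, in which every node of depth less than $r$ has one child for each window. At a node labelled $X$, place a fresh copy of $X$ and of the atoms of $\A$ over $X$. Identify copies of the same element at adjacent nodes. The copies of $\bar a$ merge into one tuple $\bar x$, and by $k$-safety each of its entries occurs in an atom. The atoms thus form a CQ $q(\bar x)$. The tree shows that $q\in\TW(k)$, and sending copies to originals shows that $\bar a\in q(\A)$.

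Now take a homomorphism witnessing $\bar b\in q(\B)$, and extend it arbitrarily to the copies that occur in no atom. It induces a member of $H_0$ at every node, and adjacent ones agree. By induction on $j$, those at height $j$ lie in $H_j$. Hence $H=H_r\neq\emptyset$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 3]{BR17}}]\label{thm:char}
Fix $k\geq1$. The input $(\D,S^+,S^-)$ has a $\TW(k)$-explanation if and only if the $(k+1)$-pebble QBE test accepts it and $(\PP,\bar c)=\prod_{\bar a\in S^+}(\D,\bar a)$ is $k$-safe. The same holds for definitions and the definability test.
\end{theorem}

\begin{proof}
An explanation $q\in\TW(k)$ has $\bar c\in q(\PP)$ by \eqref{eq:prod}. Each free variable of $q$ occurs in an atom with at most $k+1$ quantified variables, and the images of these atoms show that $(\PP,\bar c)$ is $k$-safe. The test then accepts by Proposition~\ref{prop:game}(2). Conversely, apply Proposition~\ref{prop:game}(3) to $(\PP,\bar c)$ and $\D$. The resulting query returns all of $S^+$ by \eqref{eq:prod}, and nothing in $S^-$ because the test accepts. For definitions, let $S^-$ be the complement of $S^+$.
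\end{proof}

If all relation symbols have arity at most $k+2$, then safe pairs are $k$-safe and the test alone decides the problem, as stated in \cite{BR17}. For larger arities the extra condition is needed, since free variables must occur in atoms.

\begin{example}
Let $\D=\{R(a,c,d,e),\,U(b)\}$, $S^+=\{(a,b)\}$ and $S^-=\{(a,a)\}$. The $2$-pebble QBE test accepts, because $U(a)\notin\D$. But in a CQ that returns $(a,b)$, the first free variable shares an atom with three distinct quantified variables. No such CQ is in $\TW(1)$.
\end{example}

\section{The complexity of the pebble tests}\label{sec:comp}

Alongside the tests we treat the pebble version of the product homomorphism problem (PHP), which serves as an intermediate step in \cite{BR17}.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & \textsc{$\ell$-pebble PHP}\\
{\small INPUT}: & Databases $\D_1,\dots,\D_m$ and a target database $\T$\\
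{\small QUESTION}: & Does $\prod_{i}\D_i\to_\ell\T$ hold?
\end{tabular}}
\end{center}

The following statement contains Theorem 4, Corollary 5 and Theorem 6 of \cite{BR17}.

\begin{theorem}\label{thm:main}
For every fixed $k\geq1$, the following problems are \exptime-complete:
\begin{enumerate}
\item acceptance by the $(k+1)$-pebble QBE test, and by the $(k+1)$-pebble definability test;
\item \textsc{$\TW(k)$-query-by-example} and \textsc{$\TW(k)$-definability};
\item \textsc{$(k+1)$-pebble PHP}.
\end{enumerate}
The lower bounds hold over one fixed schema of unary and binary relations. In (1) and (2) they hold for unary examples, and in (3) for one fixed target with three elements. Neither the schema nor the target depends on $k$.
\end{theorem}

\subsection{The reduction}

\noindent
\textbf{The machine.}
The languages in \exptime\ are exactly those accepted by alternating Turing machines in polynomial space \cite{CKS81}. Fix such a machine $M$, with one tape, for an \exptime-complete language. On input $w$ it stays within cells $1,\dots,m$, where $m\geq1$ is polynomial in $|w|$. Its states are existential, universal, or \emph{final} (that is, accepting); a rejecting state is an existential state without instructions. An \emph{instruction} specifies a state and a scanned symbol, followed by a new state, a symbol to write and a head move. As usual, we assume that a universal state has exactly two instructions, possibly equal, for each scanned symbol.

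A \emph{configuration} is a triple $C=(z,j,u)$ of a state $z$, a head position $j\in\{1,\dots,m\}$ and a tape word $u$ of length $m$. It is final if $z$ is. We write $C\vdash_\tau C'$ if the instruction $\tau$ applies to $C$ and yields the configuration $C'$. The initial configuration is $C_w$.

Distribute the instructions over two sets $\delta_0$ and $\delta_1$. Those of existential states go into both sets. Of the two instructions for a universal state and a symbol, one goes into $\delta_0$ and the other into $\delta_1$. The \emph{accepting} configurations then form the least set that contains the final ones and is closed under a single rule:
\begin{quote}
If, for both $s=0$ and $s=1$, some instruction in $\delta_s$ leads from $C$ to an accepting configuration, then $C$ is accepting.
\end{quote}
The machine accepts $w$ if and only if $C_w$ is accepting.

\medskip\noindent
\textbf{The target.}
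The schema has unary symbols $I$ and $F$, and a binary symbol $R_\tau$ for each instruction $\tau$. The database $\T$ consists of all atoms over $\{0,1,*\}$ \emph{except}
\begin{equation}\label{eq:forbidden}
I(*),\qquad F(s),\qquad R_\tau(s,*)\qquad\qquad(s\in\{0,1\},\ \tau\in\delta_s).
\end{equation}
One may read $s$ as the claim ``not accepting, and $\delta_s$ is to blame'', while $*$ claims nothing.

\medskip\noindent
\textbf{The factors.}
For $1\leq i\leq m$, the \emph{$i$th view} of $C=(z,j,u)$ is $\pi_i(C)=(i,z,j,u_i)$. Put $a_i=\pi_i(C_w)$, and let $\D_i$ be the image of the configuration graph under $\pi_i$:
\[
\D_i=\{I(a_i)\}\ \cup\ \{F(\pi_i(C))\mid C\text{ is final}\}\ \cup\ \{R_\tau(\pi_i(C),\pi_i(C'))\mid C\vdash_\tau C'\}.
\]
We obtain the same atoms if $C$ ranges only over the configurations that are blank outside cell $i$ and the scanned cell. Hence $\D_i$ can be built in polynomial time.

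\subsection{Correctness of the reduction}

Let $\PP=\prod_i\D_i$ and $\pi(C)=(\pi_1(C),\dots,\pi_m(C))$. The map $\pi$ is injective. We first check that, starting from a configuration, the product can only make legal steps.

\begin{lemma}\label{lem:step}
If $R_\tau(\pi(C),e)\in\PP$, then $e=\pi(C')$ for some $C'$ with $C\vdash_\tau C'$.
\end{lemma}

\begin{proof}
For each $i$ there is a step $B_i\vdash_\tau B_i'$ with $\pi_i(B_i)=\pi_i(C)$ and $\pi_i(B_i')=e_i$. Let $j$ be the head position of $C$. Then $B_j$ and $C$ have the same state, head position and scanned symbol, so $C\vdash_\tau C'$ for some $C'$. The $i$th view after a step is determined by the instruction and the $i$th view before it. Hence $e_i=\pi_i(C')$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:no}
If $M$ does not accept $w$, then $(\PP,\pi(C_w))\to(\T,b)$ for some $b\in\{0,1\}$.
\end{lemma}

\begin{proof}
For each non-accepting $C$, choose $s\in\{0,1\}$ such that no instruction in $\delta_s$ leads from $C$ to an accepting configuration, and put $h(\pi(C))=s$. Send all other elements of $\PP$ to $*$. No atom is mapped to one of those in \eqref{eq:forbidden}:
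\begin{itemize}
\item The only $I$-atom of $\PP$ is $I(\pi(C_w))$, and $h(\pi(C_w))\in\{0,1\}$ as $C_w$ is not accepting.
\item If $F(\pi(C))\in\PP$, then $C$ is final, so $h(\pi(C))=*$.
\item Suppose that $R_\tau(\pi(C),e)\in\PP$, $h(\pi(C))=s$ and $\tau\in\delta_s$. Lemma~\ref{lem:step} gives $e=\pi(C')$ with $C\vdash_\tau C'$. By the choice of $s$, the configuration $C'$ is not accepting, so $h(e)\neq*$.\qedhere
\end{itemize}
\end{proof}

Call a CQ over our schema \emph{tree-shaped} if its binary atoms form a tree on its variables.

\begin{lemma}\label{lem:yes}
If $M$ accepts $w$, there is a tree-shaped CQ $q(x)$ such that $q(\T)=\emptyset$ and $q(\D_i)=\{a_i\}$ for all $i$.
\end{lemma}

\begin{proof}
By induction on the derivation that $C$ is accepting, we construct a tree-shaped $q_C(x)$ with $q_C(\T)\subseteq\{*\}$ and $\pi_i(C)\in q_C(\D_i)$ for all $i$. If $C$ is final, take $F(x)$. Otherwise $C$ was derived from steps $C\vdash_{\tau_s}C_s$ with $\tau_s\in\delta_s$, for $s=0,1$. Using fresh quantified variables, take
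\[
q_C(x)\ =\ \exists y_0\,\exists y_1\,\big(R_{\tau_0}(x,y_0)\wedge q_{C_0}(y_0)\wedge R_{\tau_1}(x,y_1)\wedge q_{C_1}(y_1)\big).
\]
In $\D_i$ this holds at $\pi_i(C)$, with $y_s=\pi_i(C_s)$. In $\T$, both $y_0$ and $y_1$ must be $*$. As $R_{\tau_s}(s,*)\notin\T$, the value of $x$ can be neither $0$ nor $1$. This completes the induction, and $q(x)=I(x)\wedge q_{C_w}(x)$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, construct the relevant product in exponential time and check safety or $k$-safety where required. Then apply Proposition~\ref{prop:game}(1) to each of the at most exponentially many tuples $\bar b$. By Theorem~\ref{thm:char}, this decides the problems in (2) as well as those in (1) and (3).

For the lower bounds, use $\D_1,\dots,\D_m$ and $\T$ as the PHP instance. For the other problems we form a disjoint union, as in \cite{CD15}:
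\[
\D=\D_1\cup\dots\cup\D_m\cup\T,\qquad S^+=\{a_1,\dots,a_m\},\qquad S^-=\{0,1\}.
\]

Suppose that $M$ accepts $w$, and take $q$ from Lemma~\ref{lem:yes}. It is connected, so $q(\D)=S^+$. Thus $q$ is both a $\TW(k)$-definition and a $\TW(k)$-explanation, and both tests accept by Theorem~\ref{thm:char}. The Boolean query $\exists x\,q(x)$ is also in $\TW(k)$. It holds in $\PP$ by \eqref{eq:prod} and fails in $\T$, so $\PP\not\to_{k+1}\T$ by Proposition~\ref{prop:game}(2).

Suppose that $M$ does not accept $w$, and take the homomorphism $h$ from Lemma~\ref{lem:no}. It shows that $\PP\to_{k+1}\T$. Since the union is disjoint, any atom of the power $\D^m$ that mentions an element of $\PP$ belongs to $\PP$. We can therefore extend $h$ to $\D^m$ by using the first projection on the remaining elements. This gives $\prod_{a\in S^+}(\D,a)\to(\D,b)$ with $b\in S^-$, so both tests reject. By \eqref{eq:prod}, every CQ that returns all of $S^+$ also returns $b$. Hence there is neither an explanation nor a definition, of any treewidth.

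We have reduced the language of $M$ to the problems in (1) and (2), and its complement to (3). Since \exptime\ is closed under complement, all of them are \exptime-hard.
\end{proof}

The same two cases show that QBE and definability are \exptime-hard for every class $\C$ with $\TW(1)\subseteq\C\subseteq\CQ$.

\section{Future work}\label{sec:future}

Barcel\'o and Romero also ask for lower bounds for conjunctive regular path queries of bounded treewidth. Our argument does not give them, because a regular expression can take a union of symbols $R_\tau$ and so let different factors follow different instructions. It would be interesting to find a synchronization that survives such unions. We have also not treated their separate, doubly exponential lower bound on the size of $\TW(k)$-explanations, and one may ask whether the target $\T$ yields an equally short proof of it.

\end{document}
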